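# A SIGN TEST FOR WEAK SHARP MINIMA OF FINITE MAXIMA IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f=\max\{f_1,\dots,f_p\}$ be constant on a closed subset $S$ of a real Hilbert space, and let the $f_i$ be strictly differentiable at $\bar x\in S$. We prove that $\bar x$ is a weak sharp local minimizer of order one if and only if, for every $x\notin S$ near $\bar x$ and every point $s$ of $S$ nearest to $x$, some $f_i$ active at $s$ satisfies $\langle\nabla f_i(\bar x),x-s\rangle>0$. The test involves neither a limiting normal cone nor a uniform constant. It follows from a theorem on nonsmooth Lipschitz perturbations of linear functions which are small relative to the reciprocal of a Hoffman constant. For this class we obtain the best possible growth constant on an explicit ball, or on the whole space if the hypotheses hold globally. We also give an application to nonlinear programming.

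**Keywords and phrases:** weak sharp minimizer, maximum function, proximal normal, error bound, Hoffman constant.

**2020 Mathematics Subject Classification:** 49J52; 49K35; 90C31.

## 1 Introduction

At a weak sharp minimum of order one, the objective function grows at least in proportion to the distance from a set of minimizers. Throughout the paper, $X$ is a real Hilbert space.

**Definition 1.** Let $f:X\to\mathbb R$ be constant on a closed set $S$, and let $\bar x\in S\subset C\subset X$. The point $\bar x$ is a *weak sharp local minimizer of order one* for $f$ on $C$ if, for some $\beta>0$,
$$f(x)-f(\bar x)\ge\beta\operatorname{dist}(x,S)\quad\text{for all }x\in C\text{ near }\bar x .$$
We do not mention $C$ when $C=X$. In that case the property means that the *modulus*
$$\operatorname{wsm}(f,\bar x):=\liminf_{x\to\bar x,\ x\notin S}\frac{f(x)-f(\bar x)}{\operatorname{dist}(x,S)}$$
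is positive. The modulus is $+\infty$ if $\bar x$ is an interior point of $S$.

The basic theory was developed by Burke and Ferris [1] and, for nonconvex problems, by Studniarski and Ward [12]. We consider functions of the form
$$f(x)=\max\{f_i(x)\mid i\in I\},\qquad I=\{1,\dots,p\},\tag{1}$$
and write $I(x):=\{i\in I\mid f_i(x)=f(x)\}$. For strictly differentiable $f_i$ on $\mathbb R^n$, Studniarski [11, Theorem 11] characterized weak sharp minimizers through the gradients $\nabla f_i(\bar x)$, the sets $I(s)$ for $s\in S$, and the limiting normal cone to $S$. Later criteria for nonconvex functions at points of $S$, such as those in [13]–[16], require an estimate with one constant for all points near $\bar x$.

We show that for finite maxima both the passage to the limit and the constant can be removed. If the $f_i$ are strictly differentiable at $\bar x$, it is necessary and sufficient that
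$$\max_{i\in I(s)}\langle\nabla f_i(\bar x),x-s\rangle>0\tag{2}$$
whenever $x\notin S$ is near $\bar x$ and $s$ is a point of $S$ nearest to $x$. This holds in every Hilbert space. Moreover, the gradients can be replaced by vectors $a_i$ for which the functions $f_i-\langle a_i,\cdot\rangle$ are merely Lipschitzian, subject to the smallness assumption (A) of Section 3. The test then holds exactly when the modulus exceeds a threshold specified in (A). The functions $f$ covered in this way need not be Clarke regular.

Section 2 discusses earlier criteria. Section 3 contains the main results (Theorems 12 and 13 and Corollary 14), followed by examples on their sharpness. Section 4 treats problems with constraints.

We write $B(x,r)$ for the open ball, with $B(x,\infty)=X$, and $P(S,x)$ for the possibly empty set of points of $S$ nearest to $x$. A vector $\nu$ is a *proximal normal* to $S$ at $s$ if $s\in P(S,s+t\nu)$ for some $t>0$, and hence for all smaller $t>0$. We shall use the density theorem [2, Section 1.6]: if $G\subset X$ is nonempty and closed, then the points $x$ with $P(G,x)\ne\emptyset$ are dense in $X$.

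**Definition 2.** A function $h:X\to\mathbb R$ is *strictly differentiable* at $\bar x$, with gradient $\nabla h(\bar x)$, if for every $\varepsilon>0$ the function $h-\langle\nabla h(\bar x),\cdot\rangle$ is Lipschitzian of rank $\varepsilon$ on some neighborhood of $\bar x$.

## 2 Review of earlier characterizations

Let $N(S,\bar x)$ be the set of limits of sequences $t_k(x_k-s_k)$, where $t_k>0$, $x_k\to\bar x$ and $s_k\in P(S,x_k)$. In $\mathbb R^n$ this is the Mordukhovich normal cone.

**Theorem 3** [11, Theorem 11]**.** *Let $X=\mathbb R^n$, let the $f_i$ be strictly differentiable, and let the function* (1) *be constant on a closed set $S$ containing $\bar x$. Then* (a) *and* (b) *are equivalent:*

(a) *$\bar x$ is a weak sharp local minimizer of order one for $f$;*

(b) *every unit vector $y\in N(S,\bar x)$ admits a $\delta>0$ such that $\max_{i\in I(s)}\langle\nabla f_i(\bar x),y\rangle>0$ whenever $x\in B(\bar x,\delta)\setminus S$, $s\in P(S,x)$ and $\big\|\frac{x-s}{\|x-s\|}-y\big\|\le\delta$.*

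This criterion obtains its uniformity from the compactness of the unit sphere, and it fails in infinite dimensions.

**Example 4.** In $\ell^2$, let $S=\{x\mid x_k\le1/k\text{ for all }k\}$, $\bar x=0$, and $f=f_1=\operatorname{dist}^2(\cdot,S)$. Since $S$ is convex, $f$ is continuously differentiable. The origin is a boundary point of $S$, so $\operatorname{wsm}(f,0)=0$. If $s\in P(S,x)$, then the $k$th coordinate of $x-s$ vanishes whenever $\|x\|<1/k$. Hence $N(S,0)=\{0\}$, even if weak sequential limits are admitted, and condition (b) holds vacuously.

Subsequent work follows two main lines. The first tests points of $S$. It includes the results of Zheng and Yang [15], Zheng and Ng [14], and Zhou, Mordukhovich and Xiu [16], which cover semi-infinite problems under smoothness or regularity assumptions. A representative condition, used for convex-composite functions in [13, Theorem 3.4], asks for a single $\tau>0$ such that every unit Fréchet normal at every $s\in S$ near $\bar x$ belongs to $[0,\tau]\,\partial f(s)$. Related sufficient conditions were given by Henrion and Outrata [4].

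The second line tests points outside the solution set. For a finite smooth system, a local error bound holds exactly when $0\notin\operatorname{conv}\{\nabla f_i(\bar x)\mid i\in I(x)\}$ at all infeasible $x$ near $\bar x$; see Klatte and Kummer [6] and Li, Meng and Yang [7, Proposition 3.1]. The auxiliary set $Z$ in Section 3 is suggested by this criterion.

A test on $S$ without a uniform constant is known for differentiable *convex* inequalities in $\mathbb R^n$: W. Li [8] showed that Abadie's constraint qualification at all nearby solutions is enough. That condition uses the gradients at $s$, and without convexity such a test is insufficient.

**Example 5.** On $\mathbb R^2$, let $f_1=0$, $f_2=x_1^2x_2$, $f_3=x_2-x_1^2$, $S=\{x\mid x_2\le0\}$ and $\bar x=0$. At $s=(t,0)$ the only unit proximal normal is $\nu=(0,1)$. We have $\langle\nabla f_i(s),\nu\rangle>0$ for the active index $i=2$ if $t\neq0$, and for the active index $i=3$ if $t=0$. Nevertheless $f(t,t^2)=t^4$, so $\operatorname{wsm}(f,0)=0$. Condition (2) detects this, because for $t\ne0$ both functions active at $s$ have zero gradient at $\bar x$.

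It is therefore essential that the gradients in (2) are taken at $\bar x$. We also note that error bounds can be destroyed by perturbations with arbitrarily small Lipschitz constant [3]. The nonsmooth results below thus cannot be deduced from a general stability principle.

## 3 Finite maxima of nearly linear functions

Let $f$ be given by (1) and be constant on a closed set $S$ containing $\bar x$. Subtracting a constant from all $f_i$, we assume throughout this section that $f=0$ on $S$. We do not assume that $\bar x$ is a local minimizer or that $S$ is a whole level set.

Fix vectors $a_1,\dots,a_p\in X$. For $J\subset I$, let $N_J$ be the convex cone generated by $\{a_i\mid i\in J\}$, with $N_\emptyset=\{0\}$. This cone is closed and finite-dimensional. Call $J$ *balanced* if $0\in\operatorname{conv}\{a_i\mid i\in J\}$. Fix a number $\sigma>0$ such that
$$\operatorname{dist}(0,\operatorname{conv}\{a_i\mid i\in J\})\ge\sigma\quad\text{for every nonempty unbalanced }J.\tag{3}$$
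Such a number exists because $I$ is finite. Unless all $a_i$ vanish, the largest choice is the reciprocal of the Hoffman constant of the $a_i$, with residuals measured in the maximum norm [10]. Put
$$\Lambda:=\Big\{\lambda\in\mathbb R^p_+\ \Big|\ \sum_i\lambda_i=1,\ \sum_i\lambda_ia_i=0\Big\}.$$

Our assumption concerns a ball $\Omega=B(\bar x,r)$, where $0<r\le\infty$.

**(A)** There are $\varepsilon,\eta\ge0$ with $\varepsilon+\eta<\sigma$ such that, on $\Omega$,

- $f_i-\langle a_i,\cdot\rangle$ is Lipschitzian of rank $\varepsilon$ for every $i\in I$;
- $\sum_i\lambda_if_i$ is Lipschitzian of rank $\eta$ for every $\lambda\in\Lambda$.

The first item implies the second with $\eta=\varepsilon$, so the first item alone suffices if $\varepsilon<\sigma/2$. In particular, if the $f_i$ are strictly differentiable at $\bar x$ and $a_i=\nabla f_i(\bar x)$, then (A) holds with arbitrarily small $\varepsilon=\eta>0$ on a sufficiently small ball.

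**Definition 6.** The *sign condition* holds at $s\in S$ if, for every nonzero proximal normal $\nu$ to $S$ at $s$, there is $i\in I(s)$ with $\langle a_i,\nu\rangle>0$.

In Lemmas 7–11 we assume (A), and we use the constants
$$\gamma:=\sigma-\varepsilon,\qquad\theta:=\frac\varepsilon\sigma,\qquad M:=\max_i\|a_i\|,\qquad\kappa:=\frac{M+\sigma}{\gamma-\eta}.$$
The functions $f_i$, $f$ and $g:=\max\{f,0\}$ are Lipschitzian of rank $M+\varepsilon$ on $\Omega$. By continuity, $I(y)\subset I(x)$ for all $y$ near a given $x\in\Omega$.

**Lemma 7.** *Let $J\subset I$ and $\xi\in N_J$.*

(a) *If $J\neq\emptyset$, then $\max_{i\in J}\langle a_i,\xi\rangle\ge\sigma\|\xi\|$.*

(b) *If $y\in\Omega$ and $f_i(y)\ge0$ for all $i\in J$, then $\|y+\xi-s\|\ge\sqrt{1-\theta^2}\,\|\xi\|$ for every $s\in S\cap\Omega$.*

**Proof.** We may assume $\xi\ne0$. By Carathéodory's theorem, $\xi=\sum_{i\in J'}\mu_ia_i$, where $J'\subset J$, all $\mu_i>0$, and the vectors $a_i$, $i\in J'$, are linearly independent. The set $J'$ is unbalanced, so (3) gives $\sum\mu_i\le\|\xi\|/\sigma$. Part (a) now follows from $\|\xi\|^2=\sum\mu_i\langle a_i,\xi\rangle$.

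In (b), for $i\in J$ we have
$$\langle a_i,s-y\rangle\le f_i(s)-f_i(y)+\varepsilon\|s-y\|\le\varepsilon\|s-y\|.$$
Hence $\langle\xi,s-y\rangle\le\theta\|\xi\|\|s-y\|$, and
$$\|y+\xi-s\|^2\ge\|\xi\|^2-2\theta\|\xi\|\|s-y\|+\|s-y\|^2\ge(1-\theta^2)\|\xi\|^2.\qquad∎$$

Define
$$Z:=\{z\in\Omega\mid f(z)\le0\text{ or }I(z)\text{ is balanced}\}.$$
Then $S\cap\Omega\subset Z$, and
$$g(z)\le g(x)+\eta\|x-z\|\quad\text{for all }z\in Z,\ x\in\Omega.\tag{4}$$
This is obvious if $f(z)\le0$. Otherwise some $\lambda\in\Lambda$ is supported in $I(z)$, and
$$f(z)=\sum_i\lambda_if_i(z)\le\sum_i\lambda_if_i(x)+\eta\|x-z\|\le g(x)+\eta\|x-z\|.$$

Our aim is to show that the sign condition forces $Z$ to coincide with $S$ near $\bar x$. We first retract a neighborhood of $S\cap\Omega$ into $Z$, adapting the pseudo-gradient construction of Palais [9]. Write $V(x):=\{i\in I\mid f_i(x)>0\}$.

**Lemma 8.** *The set $\Omega\setminus Z$ is open, and there is a locally Lipschitzian map $v:\Omega\setminus Z\to X$ such that*
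$$\|v(x)\|\le1,\qquad v(x)\in N_{V(x)},\qquad\langle a_i,v(x)\rangle\ge\sigma\ \text{ for all }i\in I(x).$$

**Proof.** For a nonempty unbalanced $J$, let $c_J$ be the point of least norm in $\operatorname{conv}\{a_i\mid i\in J\}$, and put $w_J:=c_J/\|c_J\|$. Then $w_J\in N_J$, and $\langle a_i,w_J\rangle\ge\|c_J\|\ge\sigma$ for $i\in J$.

Let $\varphi_J(x)$ be the positive part of the smallest of the numbers $f_i(x)$, $i\in J$, and $f(x)-f_j(x)$, $j\notin J$. This function is Lipschitzian on $\Omega$, and it is positive exactly when $I(x)\subset J\subset V(x)$. Subsets of unbalanced sets are unbalanced. Therefore, for $x\in\Omega$, the sum $\sum_J\varphi_J(x)$ is positive exactly when $x\notin Z$. The map $v:=\sum_J\varphi_Jw_J\big/\sum_J\varphi_J$ has the required properties. ∎

The set
$$D:=\{x\in\Omega\mid\|x-\bar x\|+g(x)/\gamma<r\}$$
is open and contains $S\cap\Omega$.

**Lemma 9.** *There is a continuous map $R:D\to Z$ with the following properties:*

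(a) *$R(z)=z$ for $z\in Z\cap D$, and $\|x-R(x)\|\le g(x)/\gamma$ for $x\in D$;*

(b) *if $x\in D$, $J\subset I$, and $f_j\le0$ on the closed ball of radius $g(x)/\gamma$ about $x$ for all $j\notin J$, then $x-R(x)\in N_J$.*

**Proof.** Put $R(z):=z$ on $Z\cap D$. For $x\in D\setminus Z$, let $u:[0,T)\to\Omega\setminus Z$ be the maximal solution of $u'=-v(u)$, $u(0)=x$. It is Lipschitzian of rank one. For $t<T$ and small $h>0$ we have $I(u(t+h))\subset I(u(t))$, and so
$$f(u(t+h))-f(u(t))\le\max_{i\in I(u(t))}\langle a_i,u(t+h)-u(t)\rangle+\varepsilon h\le-\gamma h+o(h).$$
Since $f\circ u$ is Lipschitzian, it follows that $0<f(u(t))\le f(x)-\gamma t$. Thus $T\le g(x)/\gamma$, the trajectory stays in $D$, and $R(x):=\lim_{t\uparrow T}u(t)$ exists and lies in $\Omega$. By maximality, $R(x)\in Z$. For all $x\in D$ we obtain
$$g(R(x))+\gamma\|x-R(x)\|\le g(x).\tag{5}$$
This proves (a). Part (b) follows from $x-R(x)=\int_0^Tv(u(t))\,dt$, because $V(u(t))\subset J$.

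It remains to prove continuity. For $y\in D$ and $z\in Z$, inequalities (5) and (4) give
$$\begin{aligned}\gamma\|y-R(y)\|&\le g(y)-g(z)+\eta\|R(y)-z\|\\&\le(M+\varepsilon+\eta)\|y-z\|+\eta\|y-R(y)\|.\end{aligned}$$
Hence $\|y-R(y)\|\le\kappa\|y-z\|$, and
$$\|R(y)-z\|\le(1+\kappa)\|y-z\|.\tag{6}$$
This gives continuity at the points of $Z\cap D$.

Now let $x\in D\setminus Z$, and fix $t<T$. For $y$ near $x$, the solution $u_y$ starting at $y$ exists on $[0,t]$, and $u_y(t)\to u(t)$ as $y\to x$. Since $R(y)=R(u_y(t))$, inequality (6) with $z=R(x)$ yields
$$\limsup_{y\to x}\|R(y)-R(x)\|\le(1+\kappa)\|u(t)-R(x)\|.$$
The right side tends to zero as $t\uparrow T$. ∎

The next lemma is the central step. Projecting a point of $Z\setminus S$ onto $S$ would violate the sign condition only approximately, which is of no use when there is no uniform constant. To get an exact violation, we project onto a set that is invariant under addition of a cone $N_J$.

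**Lemma 10.** *If the sign condition holds at every point of $S\cap\Omega$, then no point of $S\cap\Omega$ belongs to $\operatorname{cl}(Z\setminus S)$.*

**Proof.** Let $E:=S\cap\operatorname{cl}(Z\setminus S)$, and suppose that $E\cap\Omega\ne\emptyset$. Choose $s_0\in E\cap\Omega$ for which $J:=I(s_0)$ has the fewest elements. Take a closed ball $U\subset D$ centered at $s_0$ on which $f_j<0$ for all $j\notin J$, and put $F:=E\cap U$. By minimality,
$$I(s)=J\quad\text{for every }s\in F.$$
The set $G:=F+N_J$ is closed, since $F$ is closed and bounded and $N_J$ is closed and finite-dimensional.

*Step 1.* We claim that
$$\|z-s\|\le\kappa\operatorname{dist}(z-s,N_J)\quad\text{for all }z\in Z,\ s\in F.\tag{7}$$
Let $\xi$ be the projection of $z-s$ onto $N_J$, and let $d:=\|z-s-\xi\|$. By (4) and Lemma 7(a),
$$\eta\|z-s\|\ge\max_{i\in J}f_i(z)\ge\sigma\|\xi\|-Md-\varepsilon\|z-s\|\ge\gamma\|z-s\|-(M+\sigma)d.$$
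This proves (7). In particular, $Z\setminus S$ does not meet $G$.

*Step 2.* Choose $z\in Z\setminus S$ with $\tau:=\|z-s_0\|$ small, as specified below. Then $\rho:=\operatorname{dist}(z,G)\in(0,\tau]$. By the density theorem, some $z'$ with $\|z'-z\|<\rho/2$ has a nearest point $s+\xi$ in $G$, where $s\in F$ and $\xi\in N_J$. The vector $\nu:=z'-s-\xi$ satisfies
$$\|z'-z\|<\rho/2<\|\nu\|<3\rho/2.\tag{8}$$
For $i\in J$ and $t\ge0$, the point $s+\xi+ta_i$ also lies in $G$. Hence $\langle a_i,\nu\rangle\le0$ for all $i\in J=I(s)$. By the sign condition, $\nu$ is not a proximal normal to $S$ at $s$. Consequently there is $s'\in S$ with
$$\|s+\nu-s'\|<\|\nu\|.\tag{9}$$

From (7) and (8) we get $\|z-s\|\le\kappa\|z-s-\xi\|\le2\kappa\tau$. From (8) and (9) we get $\|s'-s\|\le3\tau$. So the segment $[z,s']$ lies within distance $(4+2\kappa)\tau$ of $s_0$. Since $g$ is continuous on $\Omega$ and $g(s_0)=0$, we can take $\tau$ so small that, for every $y\in[z,s']$, the closed ball of radius $g(y)/\gamma$ about $y$ lies in $U$. Lemma 9 then gives
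$$R(y)\in U\quad\text{and}\quad y-R(y)\in N_J\qquad\text{for all }y\in[z,s'].\tag{10}$$

*Step 3.* Consider the convex function $\psi(y):=\operatorname{dist}(z'-y,N_J)$. On $F$ we have $\psi\ge\operatorname{dist}(z',G)=\|\nu\|$. On the other hand, (8) and (9) give
$$\psi(z)\le\|z'-z\|<\|\nu\|,\qquad\psi(s')\le\|z'-s'-\xi\|<\|\nu\|.$$
Thus $\psi<\|\nu\|$ on $[z,s']$. Adding an element of $N_J$ to a vector does not increase its distance from $N_J$. By (10), therefore, $\psi(R(y))\le\psi(y)<\|\nu\|$ for all $y\in[z,s']$.

It follows that $\Gamma:=R([z,s'])$ is a connected subset of $Z\cap U$ which does not meet $F$. It contains $z\notin S$ and $s'\in S$. The set $\Gamma\cap S$ is closed in $\Gamma$. So is $\Gamma\setminus S$, because a point of $\Gamma\cap S$ in its closure would belong to $F$. This contradicts the connectedness of $\Gamma$. ∎

**Lemma 11.** *Suppose that $Z\cap B(\bar x,r_1)\subset S$, where $0<r_1\le r$. Then every $x\in B(\bar x,(1-\theta)r_1/2)$ has a representation*
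$$x=s+\xi,\qquad s\in S\cap\Omega,\quad\xi\in N_{I(s)}.\tag{11}$$

**Proof.** Choose $\rho>\|x-\bar x\|/(1-\theta)$ with $\|x-\bar x\|+\rho<r_1$. Let $Q$ be the closed ball of radius $\rho$ about $x$ in the finite-dimensional affine space $x+\operatorname{span}\{a_i\mid i\in I\}$. Then $Q\setminus S\subset\Omega\setminus Z$. For a positive integer $k$, define
$$T_k(y):=x-\min\{k\operatorname{dist}(y,S),\rho\}\frac{v(y)}{\|v(y)\|}\quad\text{for }y\in Q\setminus S,$$
and $T_k(y):=x$ for $y\in Q\cap S$. Since $v$ does not vanish, $T_k$ is a continuous map of $Q$ into itself. By Brouwer's theorem it has a fixed point $y_k$, and
$$x-y_k\in N_{V(y_k)},\qquad\|x-y_k\|=\min\{k\operatorname{dist}(y_k,S),\rho\}.$$
Lemma 7(b), applied with $s=\bar x$, gives $\|x-y_k\|\le\|x-\bar x\|/\sqrt{1-\theta^2}<\rho$. Hence $\operatorname{dist}(y_k,S)<\rho/k$.

Along a subsequence, $y_k\to s\in S\cap Q$ and $V(y_k)$ equals a fixed set $J$. Then $x-s\in N_J$. Also $f_i(s)\ge0$ for $i\in J$, so $J\subset I(s)$. ∎

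If $x\in\Omega$ has a representation (11), then Lemma 7(a) yields
$$f(x)\ge\max_{i\in I(s)}\langle a_i,\xi\rangle-\varepsilon\|\xi\|\ge(\sigma-\varepsilon)\|\xi\|\ge(\sigma-\varepsilon)\operatorname{dist}(x,S).\tag{12}$$
We can now turn the sign condition into a growth estimate.

**Theorem 12.** *Suppose that* (A) *holds on $\Omega=B(\bar x,r)$ and that the sign condition holds at every point of $S\cap\Omega$. Then every $x$ with*
$$\|x-\bar x\|<\frac r4\Big(1-\frac\varepsilon\sigma\Big)^2$$
*has a representation* (11) *and satisfies*
$$f(x)-f(\bar x)\ge(\sigma-\varepsilon)\operatorname{dist}(x,S).\tag{13}$$
*In particular, if $r=\infty$, then* (13) *holds on all of $X$.*

**Proof.** Put $r_1:=(1-\theta)r/2$. By Lemma 11 and (12), it suffices to show that every $z\in Z\cap B(\bar x,r_1)$ lies in $S$.

Let $d:=\|z-\bar x\|$ and $y:=(1-t)\bar x+tz$, where $t\in[0,1]$. By (A) and (4), for every $i\in I$,
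$$f_i(y)\le(1-t)f_i(\bar x)+tf_i(z)+2t(1-t)\varepsilon d\le(\eta+\varepsilon)d\le\sigma d.$$
Hence $\|y-\bar x\|+g(y)/\gamma\le2d/(1-\theta)<r$, so $[\bar x,z]\subset D$. Its image under $R$ is a connected subset of $Z$ containing $\bar x$ and $z$. By Lemma 10, the set $S\cap Z$ is open as well as closed in $Z$. Therefore $z\in S$. ∎

For affine functions together with the zero function, with $S$ the solution polyhedron, the sign condition is automatic: a vector $\nu$ with $\langle a_i,\nu\rangle\le0$ for all $i\in I(s)$ is a feasible direction at $s$. In this case Theorem 12, with $\varepsilon=\eta=0$ and $r=\infty$, is Hoffman's error bound [5].

The following theorem is our main characterization.

**Theorem 13.** *Under assumption* (A), *these four statements are equivalent:*

(a) *$\operatorname{wsm}(f,\bar x)>\eta$;*

(b) *there is $\delta>0$ such that $\max_{i\in I(s)}\langle a_i,x-s\rangle>0$ for all $x\in B(\bar x,\delta)\setminus S$ and $s\in P(S,x)$;*

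(c) *every $x$ near $\bar x$ has a representation* (11);

(d) *inequality* (13) *holds for all $x$ near $\bar x$.*

**Proof.** Condition (b) is equivalent to the sign condition at all $s\in S$ near $\bar x$. In one direction, apply (b) to $x=s+t\nu$ with small $t>0$. In the other, use $\|s-\bar x\|\le2\|x-\bar x\|$ for $s\in P(S,x)$.

(b) $\Longrightarrow$ (c). Apply Theorem 12 with a smaller radius $r$.

(c) $\Longrightarrow$ (d) $\Longrightarrow$ (a). Use (12) and $\sigma-\varepsilon>\eta$.

(a) $\Longrightarrow$ (c). Choose $\beta>\eta$ such that $f\ge\beta\operatorname{dist}(\cdot,S)$ near $\bar x$. For $z\in Z$ sufficiently close to $\bar x$, inequality (4) gives
$$\beta\operatorname{dist}(z,S)\le g(z)\le\eta\operatorname{dist}(z,S\cap\Omega)=\eta\operatorname{dist}(z,S).$$
Hence $z\in S$, and Lemma 11 applies.

(c) $\Longrightarrow$ (b). Let $W\subset\Omega$ be an open neighborhood of $\bar x$ on which (11) is available. Suppose that $\nu$ is a unit proximal normal at some $s\in S\cap W$ and that $\langle a_i,\nu\rangle\le0$ for all $i\in I(s)$. For small $t>0$, write $s+t\nu=s_t+\xi_t$ as in (11). By Lemma 7(b), $\|\xi_t\|\le t/\sqrt{1-\theta^2}$, so $\|s_t-s\|=O(t)$. Thus $I(s_t)\subset I(s)$ for small $t$, and
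$$\langle\nu,s_t-s\rangle=t-\langle\nu,\xi_t\rangle\ge t.$$
But $s\in P(S,s+t_0\nu)$ for some $t_0>0$, which implies
$$\langle\nu,s_t-s\rangle\le\frac{\|s_t-s\|^2}{2t_0}=O(t^2).$$
This is a contradiction. ∎

**Corollary 14.** (a) *Suppose that the functions $f_i-\langle a_i,\cdot\rangle$ are Lipschitzian of rank $\varepsilon<\sigma$ near $\bar x$, and that $\sum_i\lambda_if_i$ is strictly differentiable at $\bar x$ with zero gradient for every $\lambda\in\Lambda$. Then $\bar x$ is a weak sharp local minimizer of order one for $f$ if and only if condition* (b) *of Theorem 13 holds.*

(b) *In particular, this equivalence holds if the $f_i$ are strictly differentiable at $\bar x$ and $a_i=\nabla f_i(\bar x)$. In that case a weak sharp local minimizer of order one satisfies*
$$\operatorname{wsm}(f,\bar x)=\min_{J\in\mathcal J}\ \inf_{y\in N_J,\ \|y\|=1}\ \max_{i\in J}\langle a_i,y\rangle\ \ge\ \sigma,\tag{14}$$
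*where $\inf\emptyset=+\infty$, and $\mathcal J$ consists of the sets $J$ such that every neighborhood of $\bar x$ contains a point $s\in S$ with $I(s)=J$.*

**Proof.** (a) The set $\Lambda$ is empty or a polytope. Applying the hypothesis to its finitely many vertices, we see that (A) holds with arbitrarily small $\eta>0$ on a suitable ball. Condition (b) of Theorem 13 does not involve $\eta$ or $r$, so the assertion follows.

(b) Only (14) remains to be proved. Denote its middle term by $\beta^*$. Lemma 7(a) gives $\beta^*\ge\sigma$. Fix $\varepsilon=\eta\in(0,\sigma/2)$, and take $r$ so small that (A) holds and $I(s)\in\mathcal J$ for all $s\in S\cap\Omega$. By Theorem 13, the representation (11) is available near $\bar x$.

If $\beta^*=\infty$, then $\xi=0$ in (11), so $\bar x$ is an interior point of $S$ and (14) holds. Otherwise the first inequality in (12) gives $\operatorname{wsm}(f,\bar x)\ge\beta^*-\varepsilon$. Let $J$ and $y$ attain $\beta^*$, and take $s\in S$ arbitrarily close to $\bar x$ with $I(s)=J$. For small $t>0$ we have $f(s+ty)\le(\beta^*+\varepsilon)t$, while Lemma 7(b) gives $\operatorname{dist}(s+ty,S)\ge t\sqrt{1-\theta^2}$. Hence $\operatorname{wsm}(f,\bar x)\le(\beta^*+\varepsilon)/\sqrt{1-\theta^2}$. Now let $\varepsilon\downarrow0$. ∎

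An exact formula for the modulus in $\mathbb R^n$ in terms of points outside $S$ is given in [7].

Theorem 3 follows from these results. Indeed, suppose that (2) fails for pairs $(x_k,s_k)$ in $\mathbb R^n$ with $x_k\to\bar x$. Along a subsequence, $I(s_k)$ is constant and $(x_k-s_k)/\|x_k-s_k\|$ converges, and the limit violates condition (b) of Theorem 3. Conversely, let $\bar x$ be a weak sharp local minimizer, and take $\varepsilon=\eta=\sigma/4$. Applying (13) along a unit proximal normal $\nu$ at a point $s$ near $\bar x$ gives $\max_{i\in I(s)}\langle a_i,\nu\rangle\ge\sigma-2\varepsilon=\sigma/2$. This implies condition (b) of Theorem 3.

The next example applies the test to functions that are not differentiable.

**Example 15.** Let $\varphi:\mathbb R\to\mathbb R$ be Lipschitzian of rank less than one, with $\varphi(0)=0$. On $\mathbb R^2$, put
$$f_1=0,\qquad f_2=x_2-\varphi(x_1)-x_1^2,\qquad f_3=\varphi(x_1)-x_2,$$
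and let $S=\{x\mid\varphi(x_1)\le x_2\le\varphi(x_1)+x_1^2\}$ and $\bar x=0$. Take $a_1=0$, $a_2=(0,1)=-a_3$ and $\sigma=1$. For $\lambda\in\Lambda$, the function $\sum\lambda_if_i$ is a multiple of $x_1^2$, so Corollary 14(a) applies.

Let $\nu$ be a nonzero proximal normal at a boundary point $s$ of $S$. If $s\ne0$, then near $s$ the set $S$ is the hypograph or the epigraph of a Lipschitzian function. In the first case $2\in I(s)$ and $\nu_2>0$, and in the second $3\in I(s)$ and $\nu_2<0$. If $s=0$, both indices are active, and $\nu_2\ne0$ because $S$ contains the graph of $\varphi$. Hence $0$ is a weak sharp local minimizer of order one.

For $\varphi(t)=|t|/2$, the directional derivative $f'(0;y)=\big|y_2-|y_1|/2\big|$ is not convex. Thus $f$ is not Clarke regular at $0$, and criteria that assume subsmoothness of $f$ do not apply.

The constant $\sigma-\varepsilon$, the threshold $\eta$ and the requirement $\varepsilon+\eta<\sigma$ in Theorem 13 are all sharp.

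**Example 16.** Let $0\le\eta\le\varepsilon<1$ and $\varepsilon+\eta\le1$. On $\mathbb R^2$, take $f_1=(1-\varepsilon)x_2=-f_2$, $a_1=(0,1)=-a_2$, $a_3=0$, $\sigma=1$ and $\bar x=0$. Both Lipschitz requirements of (A) hold in each of the following cases.

(i) Let $f_3=-\eta|x_1|$ and $S=\mathbb R\times\{0\}$. Condition (b) holds, and the modulus equals $1-\varepsilon$. So the constant in (13) cannot be increased, and (b) does not imply (a) when $\varepsilon+\eta=\sigma$.

(ii) Let $f_3=\eta\|x\|$ and $S=\{0\}$. Condition (b) fails at $x=(t,0)$, and the modulus equals $\eta$. So the strict inequality in (a) cannot be relaxed, and (d) does not imply (b) when $\varepsilon+\eta=\sigma$.

This example concerns the equivalences in Theorem 13. We do not know whether Theorem 12 alone remains true when $\varepsilon<\sigma\le\varepsilon+\eta$, and we do not claim that its radius is optimal.

Finally, the test does not extend to arbitrary compact index sets.

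**Example 17.** On $\mathbb R^2$, let $f$ be the maximum of $0$, $x_2-x_1^2$ and the functions $h_t=t^2x_2-(x_1-t)^2$, $|t|\le1$. Let $S=\{x\mid x_2\le0\}$ and $\bar x=0$. At $s=(t,0)$ with $0<|t|\le1$, the function $h_t$ is active and $\langle\nabla h_t(0),(0,1)\rangle=t^2>0$. At $s=0$, the function $x_2-x_1^2$ is active and has gradient $(0,1)$. Hence (2) holds near $0$. However, $f(u,u^2)\le u^4/(1-u^2)$ for $|u|<1$, so $\operatorname{wsm}(f,0)=0$.

## 4 Problems with constraints

Consider the problem of minimizing $f_0$ on the set
$$C:=\{x\in X\mid f_i(x)\le0,\ i=1,\dots,p;\ \ h_j(x)=0,\ j=1,\dots,q\}.$$
Let $S\subset C$ be a closed set on which $f_0$ is constant, and let all the functions be strictly differentiable at $\bar x\in S$. For $s\in S$, put $A(s):=\{i\ge1\mid f_i(s)=0\}$. Let $c(x)$ be the largest of the numbers $0$, $f_i(x)$ for $i\ge1$, and $|h_j(x)|$. For necessity we use the error bound

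**(EB)** There is $K>0$ such that $\operatorname{dist}(x,C)\le Kc(x)$ for all $x$ near $\bar x$.

This is weaker than the constraint qualification of Mangasarian–Fromovitz type assumed in [11, Section 4].

**Theorem 18.** *In this setting, consider the statements:*

(a) *$\bar x$ is a weak sharp local minimizer of order one for $f_0$ on $C$;*

(b) *for every $x\notin S$ near $\bar x$ and every $s\in P(S,x)$, either $\langle\nabla f_i(\bar x),x-s\rangle>0$ for some $i\in\{0\}\cup A(s)$, or $\langle\nabla h_j(\bar x),x-s\rangle\ne0$ for some $j$.*

*Then* (b) *implies* (a) *without any constraint qualification. Under* (EB), *the two statements are equivalent.*

**Proof.** We use the reduction of [11, Proposition 14]. Let $f$ be the maximum of $f_0-f_0(\bar x)$, the functions $f_1,\dots,f_p$, and the functions $\pm h_j$. Then $f=0$ on $S$. By Corollary 14, statement (b) holds if and only if $\operatorname{wsm}(f,\bar x)>0$.

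(b) $\Longrightarrow$ (a). For some $\beta>0$ and all $x\in C\setminus S$ near $\bar x$, we have $f(x)\ge\beta\operatorname{dist}(x,S)>0$. No constraint term is positive at such a point, so $f(x)=f_0(x)-f_0(\bar x)$. This gives (a).

(a) $\Longrightarrow$ (b) under (EB). For some $\beta>0$, the function $f_0-f_0(\bar x)-\beta\operatorname{dist}(\cdot,S)$ is nonnegative on $C$ near $\bar x$. It is also Lipschitzian near $\bar x$, of rank $L$ say. Hence, for all $x$ near $\bar x$,
$$\beta\operatorname{dist}(x,S)\le f_0(x)-f_0(\bar x)+L\operatorname{dist}(x,C)\le(1+LK)\max\{f(x),0\}.$$
For $x\notin S$ the left side is positive, so the last maximum equals $f(x)$. Thus $\operatorname{wsm}(f,\bar x)>0$. ∎

The corresponding result [11, Theorem 15] is printed with the constraints active at $\bar x$ in place of those active at $s$. This appears to be a misprint, since the active set at $s$ is needed.

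**Example 19.** On $\mathbb R^2$, let $S=\{x\mid x_1\le0,\ x_2\le0\}$, $f_0=\operatorname{dist}^2(\cdot,S)$ and $\bar x=0$, with the single constraint $f_1=x_1+x_2\le0$. The Mangasarian–Fromovitz condition holds, and $\langle\nabla f_1(0),y\rangle>0$ for every nonzero $y\in N(S,0)=\mathbb R^2_+$. Yet at the feasible points $(-t,t)$, $t>0$, the objective equals $t^2$ while the distance to $S$ equals $t$, so statement (a) fails. Statement (b) of Theorem 18 fails as well, because $A(s)=\emptyset$ at $s=(-t,0)$ and $\nabla f_0(0)=0$.
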